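\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{cite}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}
\title{Quantum Lipschitz Observables Are Classical\\ Unless They Protect a Qubit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when finitely many observables of $n$ qudits with bounded quantum Lipschitz constant are close in operator norm to observables that commute exactly.
Such observables are macroscopic, since no single qudit affects them much, but they need not even approximately commute: every quantum code with linear distance gives a counterexample.
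Our main result is that quantum error correction is the only obstruction.
Up to a logarithmic factor and an additive error $O(\sqrt n)$, the distance from the commuting families is proportional to the strength of the best approximate code whose logical operators are Lipschitz functions of the observables.
We assume no locality, no symmetry and no bound on the commutators, and the constants depend only on the number of observables.
The key step is a rounding theorem that turns any approximate joint measurement of Lipschitz observables into a projective one, which is impossible for general matrices.
As an application, we characterize the channels with zero quantum capacity.
If the capacity vanishes, $n$ uses of the channel bring every Lipschitz family within $O(\sqrt n\ln n)$ of a commuting family.
Otherwise, some pair of Lipschitz observables stays at distance $\Omega(n)$.
\end{abstract}

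\begin{IEEEkeywords}
Quantum Lipschitz constant, quantum Wasserstein distance, macroscopic observables, joint measurability, quantum error correction, quantum capacity.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Motivations}
\IEEEPARstart{T}{he} macroscopic properties of a large quantum system are usually treated as classical variables.
Von Neumann justified this practice by postulating that macroscopic observables can be replaced, with a negligible error, by observables that commute exactly \cite{vonneumann}.
To decide whether the postulate is true, one has to say which observables are macroscopic.
For a function of $n$ classical variables, a standard requirement is that changing one variable changes the function by at most a constant.
The quantum Wasserstein distance of order 1 of De Palma, Marvian, Trevisan and Lloyd \cite{w1} provides the quantum version of this requirement: its dual norm, the quantum Lipschitz constant, measures how much an observable depends on any one qudit.
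An observable of $n$ qudits with Lipschitz constant one can take values of order $n$, and has fluctuations $O(\sqrt n)$ in product states.

With this definition, the postulate is false.
Consider a quantum memory that corrects $t$ errors, and multiply each decoded logical Pauli operator by the number of further errors that the memory can tolerate.
The resulting observables have bounded Lipschitz constant, have norm $t$ and anticommute, and $t$ can be proportional to $n$.
This example is engineered, and it raises the question that we answer here: can macroscopic observables be incompatible for any other reason?

\subsection{Almost commuting matrices}\label{sec:almost}
For general matrices there is a second reason, of topological nature.
Lin's theorem states that two almost commuting self-adjoint matrices are close to commuting ones, uniformly in the dimension \cite{lin}, and the error is at most a constant times the square root of the norm of the commutator \cite{ks}.
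The statement fails for three matrices \cite{davidson,choi}.
For example, the three components of a spin $j$ have norm $j$ and can be measured jointly with error $O(\sqrt j)$, but an integer index keeps them at distance $\Omega(j)$ from every commuting triple \cite{hl}.
A spin $j$ thus admits accurate generalized measurements, but no accurate projective measurement.

\subsection{Our contribution}
We compare three quantities associated to a family $H=(H_1,\ldots,H_m)$ of observables: the distance $D(H)$ from the commuting families, the error $\nu(H)$ of the best joint measurement, and a quantity $q(H)$ that we call code strength.
Informally, $q(H)$ is the largest size of a logical operator of a qubit that is a $1$-Lipschitz function of $H$.
If $H$ has Lipschitz constant at most one, this qubit is approximately protected against any error on $k\ll q(H)$ qudits.
The definitions are in Section~\ref{sec:def}, where we also state our main result:

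\begin{thm*}[Informal]
For any fixed number of observables of $n$ qudits with Lipschitz constant at most one, $D(H)$ and $q(H)$ have the same order, up to a factor $\ln(2+n/q(H))$ and an additive error $O(\sqrt n)$.
In particular, $D(H)=o(n)$ if and only if $q(H)=o(n)$.
\end{thm*}

After collecting two tools in Section~\ref{sec:tools}, we prove this result in two independent steps:
\begin{itemize}
\item In Section~\ref{sec:code}, we show that observables that cannot be measured jointly always define a protected qubit. This step holds for arbitrary matrices.
\item In Section~\ref{sec:round}, we show that Lipschitz observables that can be measured jointly are close to commuting ones. Hence, Lipschitz observables carry no topological obstruction at scales larger than $\sqrt n$, and Lin's theorem holds at these scales for any number of them.
\end{itemize}

In Section~\ref{sec:cap}, we apply the main result to noisy systems.
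We prove that independent noise on the qudits makes all the Lipschitz observables classical if and only if its quantum capacity is zero.
We conclude in Section~\ref{sec:future} with the questions that our results leave open.

\subsection{Related works}
Ogata proved von Neumann's postulate, with error $o(n)$, for sums of identical one-site observables and for translation-invariant local interactions \cite{ogata}.
Her proof relies on the concavity of the thermodynamic entropy.
Herrera gave a constructive proof for the total spin of $n$ qubits, with error $O(n^{6/7})$ in our normalization, or $O(n^{4/5})$ without explicit constants \cite{herrera}.
These observables have small commutators, so that codes play no role, and they are covered by Corollary~\ref{cor:lin} below.
Ref.~\cite{lin2} studies almost commuting families in infinite dimension, and Ref.~\cite{fnp} rounds the almost commuting local terms of a single Hamiltonian.

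Quantum codes have been described in terms of quantum metrics and commutator seminorms in Ref.~\cite{kw}, and the macroscopic separation of code states underlies the circuit lower bounds of Ref.~\cite{eh}.
Aharonov proposed that the threshold of fault tolerance marks a transition between quantum and classical behavior \cite{aharonov}.
Theorem~\ref{thm:cap} is a result of this kind for the quantum capacity.
The set of channels with zero capacity is poorly understood: sufficient conditions are known \cite{ss}, but the set is not closed under tensor products \cite{sy}.

Several of our tools have earlier sources.
Sequential soft measurements, and the passage from almost commuting matrices to local projectors, appear in the work of Hastings \cite{hastings,hastings2}.
Proposition~\ref{prop:poincare} is an operator-valued form of the Poincar\'e inequality for product states \cite{dr}.
Lemma~\ref{lem:nil} is a quantitative form of Kaplansky's theorem that every noncommutative $C^*$-algebra contains a nonzero nilpotent \cite{dixmier}; its first step is related to the Kleinecke--Shirokov theorem \cite{kleinecke}.
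The proof of Theorem~\ref{thm:code} imitates phase estimation \cite{kitaev}.
The idea of adding a commuting summand and then absorbing it comes from Refs.~\cite{eglp,ogata}, and Lemma~\ref{lem:thin} is a finite version of the construction of quasicentral approximate units \cite{arveson}.
The new ingredient in the rounding theorem is the use of the depolarizing channel as a homotopy, whose Hilbert--Schmidt speed controls the size of the summand.

\section{Notation}
All Hilbert spaces have finite dimension.
We set $\mathcal{H}_n=(\mathbb{C}^d)^{\otimes n}$ with $d\ge2$, and $[n]=\{1,\ldots,n\}$.
We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert--Schmidt norms, and $\sigma_1,\sigma_2,\sigma_3$ for the Pauli matrices.
Identity factors in tensor products are often omitted.
The symbol $C$ stands for a universal constant and $C_m$ for a constant depending only on $m$; both may change from line to line.

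A \emph{family} is an $m$-tuple $A=(A_1,\ldots,A_m)$ of self-adjoint operators on one Hilbert space.
Any norm of a family is the maximum of the norms of its components, and $A^{\oplus j}$ is the direct sum of $j$ copies of $A$.
If $Z$ maps the space of $A$ to the space of $B$, its \emph{defect} from $A$ to $B$ is
\begin{equation}
\Delta(Z)=\max_{a\in[m]}\|B_aZ-ZA_a\|\,.
\end{equation}
We have $\Delta(Z^\dag)=\Delta(Z)$ and $\Delta(Z_1Z_2)\le\Delta(Z_1)\|Z_2\|+\|Z_1\|\Delta(Z_2)$.
We also recall that for self-adjoint operators $F$ and $G$,
\begin{equation}\label{eq:duhamel}
\left\|\mathrm{e}^{\mathrm{i}G}Z-Z\mathrm{e}^{\mathrm{i}F}\right\|\le\|GZ-ZF\|\,.
\end{equation}

The quantum Lipschitz constant is the dual of the quantum $W_1$ norm $\|\cdot\|_{W_1}$.
By \cite[Proposition 8]{w1}, it equals
\begin{equation}\label{eq:L}
\|Z\|_L=2\max_{i\in[n]}\min_{Z^{(i)}}\left\|Z-Z^{(i)}\right\|\,,
\end{equation}
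where $Z^{(i)}$ acts as the identity on the $i$-th qudit.
We use \eqref{eq:L} also for operators that act on an additional reference system.
Let $\ell(Z)$ be the maximum of $\|[u,Z]\|$ over the unitary operators $u$ acting on one qudit.
Let $\mathcal{E}_i(Z)$ be the Haar average of $uZu^\dag$ over the unitaries of the $i$-th qudit, and let $\mathcal{E}_{\mathcal I}=\prod_{i\in\mathcal I}\mathcal{E}_i$.
Then,
\begin{equation}\label{eq:ell}
\|Z-\mathcal{E}_i(Z)\|\le\ell(Z)\le\|Z\|_L\le2\,\ell(Z)\,,\qquad \|Z-\mathcal{E}_{\mathcal I}(Z)\|\le|\mathcal I|\,\|Z\|_L\,.
\end{equation}
In particular, if $O$ acts on $k$ qudits,
\begin{equation}\label{eq:kloc}
\|[O,Z]\|\le2k\,\|O\|\,\|Z\|_L\,.
\end{equation}

\section{Incompatibility and protected qubits}\label{sec:def}

\begin{defn}[Distance from commutativity]
We denote by $D(H)$ the minimum of $\|H-H'\|$ over the commuting families $H'$ on the same space as $H$.
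\end{defn}

\begin{defn}[Joint measurement error]
We denote by $\nu(H)$ the infimum of $\Delta(S)$ over all commuting families $Y$ and all isometries $S$ from the space of $H$ to the space of $Y$.
\end{defn}

Measuring $Y$ after $S$ implements a generalized measurement $\{M_y\}$ with outcomes in $\mathbb{R}^m$, and
\begin{equation}
\|Y_aS-SH_a\|^2=\Big\|\sum_y(y_a-H_a)\,M_y\,(y_a-H_a)\Big\|\,.
\end{equation}
Therefore, $\nu(H)$ is the smallest worst-case root mean square error of a joint measurement in the sense of Ozawa \cite{ozawa}.
We have $\nu(A\otimes\I)=\nu(A)$, and if there is an isometry with defect $r$ from $A$ to $B$, then
\begin{equation}\label{eq:mono}
\nu(A)\le\nu(B)+r\,.
\end{equation}

\begin{defn}[Code strength]
An operator $N$ is \emph{controlled} by the family $H$ if $\|[O,N]\|\le\max_a\|[O,H_a]\|$ for every operator $O$.
The code strength of $H$ is
\begin{equation}
q(H)=\max\left\{\|N\|:N^2=0\,,\ N\text{ controlled by }H\right\}\,.
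\end{equation}
\end{defn}

A controlled operator belongs to the unital algebra generated by $H$, and can be thought of as a $1$-Lipschitz function of $H$.
Its adjoint is also controlled.
The maximum is attained, since averaging over the unitary group shows that a traceless controlled operator has norm at most $2\|H\|$.
The quantities $D$, $\nu$ and $q$ are homogeneous of degree one, and do not change if scalars are added to the $H_a$.
The following Proposition~\ref{prop:qubit} explains the name of $q$.

\begin{prop}[Protected qubit]\label{prop:qubit}
Let $q=q(H)>0$.
Then, there is an isometry $W$ from $\mathbb{C}^2$ to the space of $H$ such that for any operator $O$,
\begin{equation}\label{eq:KL}
\left\|W^\dag OW-\tfrac12\Tr\left[W^\dag OW\right]\I\right\|\le\frac{3}{2q}\max_a\|[O,H_a]\|\,.
\end{equation}
If $H$ acts on $\mathcal{H}_n$ and $\|H\|_L\le1$, the right-hand side is at most $3k\|O\|/q$ whenever $O$ acts on $k$ qudits, and for any qubit states $\rho$ and $\rho'$,
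\begin{equation}\label{eq:far}
\left\|W(\rho-\rho')W^\dag\right\|_{W_1}\ge\frac{q}{10}\,\|\rho-\rho'\|_1\,.
\end{equation}
\begin{proof}
Let $N$ attain $q$, let $\psi$ be a unit vector with $N^\dag N\psi=q^2\psi$, and let $\phi=N\psi/q$.
Then $N^\dag\phi=q\psi$, and $N^2=0$ gives $N\phi=N^\dag\psi=0$ and $\langle\psi|\phi\rangle=0$.
We set $W|0\rangle=\psi$ and $W|1\rangle=\phi$, so that $NW=qW|1\rangle\langle0|$ and $N^\dag W=qW|0\rangle\langle1|$.
The commutators of $o=W^\dag OW$ with $|1\rangle\langle0|$ and $|0\rangle\langle1|$ then have norm at most $\Delta(O)/q$.
The same bound follows for $|o_{01}|$, $|o_{10}|$ and $|o_{00}-o_{11}|$, which proves \eqref{eq:KL}.
The bound for $k$ qudits follows from \eqref{eq:kloc}.

The observables $L_1=N+N^\dag$, $L_2=\mathrm{i}(N-N^\dag)$ and $L_3=[N^\dag,N]/q$ satisfy $L_bW=qW\sigma_b$.
Since $\ell(N)\le1$, we have $\ell(L_1),\ell(L_2)\le2$ and $\ell(L_3)\le4$, hence $\|v\cdot L\|_L\le10$ for any unit vector $v\in\mathbb{R}^3$.
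We get \eqref{eq:far} by duality, choosing $v$ such that $\rho-\rho'=\frac12\|\rho-\rho'\|_1\,v\cdot\sigma$.
\end{proof}
\end{prop}

The inequality \eqref{eq:KL} is an approximate Knill--Laflamme condition \cite{kl,bo}: any $k\ll q$ qudits carry almost no information on the encoded qubit, so that their loss can be approximately corrected.

\begin{prop}\label{prop:easy}
For any family $H$, we have $q(H)/9\le\nu(H)\le D(H)$.
\begin{proof}
The second inequality is obtained with $S=\I$.
For the first, assume $q(H)>0$ and let $W$ be as in Proposition~\ref{prop:qubit}.
Let $S$ be an isometry from $H$ to a commuting family with joint eigenbasis $\{e_j\}$.
We can write $W^\dag S^\dag|e_j\rangle\langle e_j|SW=p_j(\I+v_j\cdot\sigma)$, where $p$ is a probability distribution and the $v_j$ are unit vectors.
For some $b\in[3]$ we have $\sum_jp_j|v_{j,b}|\ge1/3$.
The operator $O=\sum_j\mathrm{sgn}(v_{j,b})\,S^\dag|e_j\rangle\langle e_j|S$ has $\Delta(O)\le2\Delta(S)$, and makes the left-hand side of \eqref{eq:KL} at least $1/3$.
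Therefore, $q(H)\le9\Delta(S)$.
\end{proof}
\end{prop}

Our main result reverses both inequalities for Lipschitz observables.

\begin{thm}[Error correction is the only obstruction]\label{thm:main}
Let $H$ be a family of $m$ observables on $\mathcal{H}_n$ with $\|H\|_L\le1$, and let $q=q(H)$.
Then,
\begin{equation}
\frac q9\le D(H)\le C_m\left(q\ln\left(2+\frac nq\right)+\sqrt n\right)\,,
\end{equation}
where the term with the logarithm is zero for $q=0$.
The constant $C_m$ does not depend on $n$ or $d$.
\begin{proof}
We can assume that each $H_a$ is traceless, so that $\|H\|\le n$ by \eqref{eq:ell}.
The lower bound is Proposition~\ref{prop:easy}.
The upper bound is the combination of Theorem~\ref{thm:code} and Theorem~\ref{thm:round} below.
\end{proof}
\end{thm}

No such bound holds for general matrices, since a spin $j$ has $q=O(\sqrt j)$ and $D=\Omega(j)$ (Section~\ref{sec:almost}).
The following Proposition~\ref{prop:example} shows that every quantum code does give an obstruction.

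\begin{prop}[Lipschitz observables from a code]\label{prop:example}
Let $W:\mathbb{C}^2\to\mathcal{H}_n$ be an isometry that corrects $t\ge1$ errors, \emph{i.e.}, $W^\dag OW$ is a scalar whenever $O$ acts on at most $2t$ qudits.
Then, there is a pair $L=(L_1,L_2)$ with $\|L\|_L\le4$, $L_aW=tW\sigma_a$ and $\nu(L)\ge t/3$.
\begin{proof}
Let $\mathcal{V}_k$ be the span of the vectors $OW\psi$ with $O$ acting on at most $k$ qudits, and let $\Sigma$ be the sum of the projectors onto $\mathcal{V}_0,\ldots,\mathcal{V}_{t-1}$.
By the hypothesis, the map $OW\psi\mapsto OW\sigma_a\psi$ preserves inner products and defines a self-adjoint unitary operator $\bar\sigma_a$ on $\mathcal{V}_t$, which we extend by zero.
It preserves each $\mathcal{V}_k$ with $k\le t$, so $L_a=\bar\sigma_a\Sigma$ is self-adjoint, and $L_aW=tW\sigma_a$.

Let $u$ be a one-qudit unitary.
Both $u$ and $u^\dag$ map $\mathcal{V}_k$ into $\mathcal{V}_{k+1}$.
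Hence, $u$ is block tridiagonal with respect to the eigenspaces of $\Sigma$, and $\|[u,\Sigma]\|\le2$.
Since $u\bar\sigma_a=\bar\sigma_au$ on $\mathcal{V}_{t-1}$, we have $[u,L_a]=\bar\sigma_a[u,\Sigma]$, and \eqref{eq:ell} gives $\|L\|_L\le4$.
Finally, Lemma~\ref{lem:ozawa} of Appendix~\ref{app:lemmas} applied to $W|0\rangle$ gives $t^2\le\nu(L)^2+2t\,\nu(L)$, hence $\nu(L)\ge t/3$.
\end{proof}
\end{prop}

\section{Soft measurements and product channels}\label{sec:tools}

\subsection{Soft measurements}
We fix a smooth real function $g$ supported in $[-1,1]$ with $\sum_{x\in\mathbb{Z}}g(t-x)^2=1$ for all $t$.
For a self-adjoint operator $F$ and a family $A$, we define the isometries
\begin{equation}
\Gamma(F)=\sum_{x\in\mathbb{Z}}|x\rangle\otimes g(F-x)\,,\qquad
V_A=\Gamma(A_1)\cdots\Gamma(A_m)=\sum_{x\in\mathbb{Z}^m}|x\rangle\otimes g(A_1-x_1)\cdots g(A_m-x_m)\,.
\end{equation}
Each factor $\Gamma$ creates its own register.
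Only finitely many terms are nonzero, so the registers can be taken finite.
The \emph{pointer} of $V_A$ is the commuting family $X$ given by $X_a|x\rangle=x_a|x\rangle$.

To estimate these isometries we use Parseval's identity, which gives for any finitely many operators $Z_x$ indexed by $x\in\mathbb{Z}^k$
\begin{equation}\label{eq:parseval}
\Big\|\sum_x|x\rangle\otimes Z_x\Big\|\le\max_{\theta\in[0,2\pi]^k}\Big\|\sum_x\mathrm{e}^{\mathrm{i}x\cdot\theta}Z_x\Big\|\,.
\end{equation}
This reduces $\Gamma$ to the functions $g_\theta(t)=\sum_{x\in\mathbb Z}\mathrm{e}^{\mathrm{i}x\theta}g(t-x)$, which are bounded by $2$.
By Poisson summation, $g_\theta(t)=\sum_{\xi\in\theta+2\pi\mathbb{Z}}\hat g(\xi)\,\mathrm{e}^{\mathrm{i}\xi t}$.
Since $\hat g$ decays rapidly, \eqref{eq:duhamel} gives a universal constant $c$ such that
\begin{equation}\label{eq:gtheta}
\|g_\theta(G)Z-Zg_\theta(F)\|\le c\,\|GZ-ZF\|\,.
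\end{equation}

\begin{prop}\label{prop:soft}
For any operator $Z$ from the space of $A$ to the space of $B$,
\begin{equation}\label{eq:soft}
\|V_BZ-ZV_A\|\le c\,m\,\Delta(Z)\,.
\end{equation}
Moreover, if $\kappa=\max_{a,b}\|[A_a,A_b]\|$, then $V_A$ has defect at most $1+cm\kappa$ from $A$ to $X$, and $\nu(A)\le2\sqrt{cm\kappa}$.
\begin{proof}
From \eqref{eq:parseval} and \eqref{eq:gtheta}, $\|\Gamma(G)Z-Z\Gamma(F)\|\le c\|GZ-ZF\|$, and applying this bound $m$ times gives \eqref{eq:soft}.
Next, $\|X_a\Gamma(A_a)-\Gamma(A_a)A_a\|\le1$ by the support of $g$, and moving $A_a$ through each of the factors on its right costs at most $c\kappa$.
Applying the resulting bound to $A/s$ gives $\nu(A)\le s+cm\kappa/s$, and we optimize over $s>0$.
\end{proof}
\end{prop}

\subsection{Product channels}
The following Proposition~\ref{prop:poincare} states that, in the Heisenberg picture, product channels are almost multiplicative on Lipschitz observables.

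\begin{prop}[Operator Poincar\'e inequality]\label{prop:poincare}
Let $\Psi=\Psi^{(1)}\otimes\cdots\otimes\Psi^{(n)}$ be a product of unital completely positive maps, possibly between qudits of different dimensions.
For any self-adjoint $Z$, possibly acting also on a reference system,
\begin{equation}
\|\Psi(Z)\|_L\le\|Z\|_L\,,\qquad 0\le\Psi(Z^2)-\Psi(Z)^2\le\frac n4\,\|Z\|_L^2\,\I\,.
\end{equation}
Therefore, for any family $G$, any Stinespring isometry of $\Psi$ has defect at most $\sqrt n\,\|G\|_L/2$ from $\Psi(G)$ to $G\otimes\I$.
\begin{proof}
Each $\Psi^{(i)}$ is a contraction that preserves the property of acting as the identity on a given qudit, so it does not increase \eqref{eq:L}.
Let $S_i$ be a Stinespring isometry of $\Psi^{(i)}$.
We have $\Psi^{(i)}(Z^2)-\Psi^{(i)}(Z)^2=R^\dag R$ with $R=(\I-S_iS_i^\dag)ZS_i$.
The operator $R$ does not change if we subtract from $Z$ an operator that acts as the identity on the $i$-th qudit, hence $\|R\|\le\|Z\|_L/2$.
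Setting $Z_0=Z$ and $Z_i=\Psi^{(i)}(Z_{i-1})$, the second inequality follows from
\begin{equation}
\Psi(Z^2)-\Psi(Z)^2=\sum_{i=1}^n\Psi^{(n)}\cdots\Psi^{(i+1)}\left(\Psi^{(i)}(Z_{i-1}^2)-Z_i^2\right)\,.
\end{equation}
Finally, a Stinespring isometry $S$ of $\Psi$ satisfies $\|G_aS-S\Psi(G_a)\|^2=\|\Psi(G_a^2)-\Psi(G_a)^2\|$.
\end{proof}
\end{prop}

\section{From incompatible observables to a code}\label{sec:code}
In this section, $H$ is a family on an arbitrary Hilbert space.
We first extract a logical operator from a commutator.

\begin{lem}\label{lem:nil}
Let $F$ and $G$ be self-adjoint and controlled by $H$.
Then,
\begin{equation}
\|[F,G]\|\le C\,q(H)\max\left(\|F\|,\|G\|\right)\,.
\end{equation}
\begin{proof}
We can assume that $\kappa=\|[F,G]\|>0$ and, rescaling $F$, $G$ and $H$ together, that $\max(\|F\|,\|G\|)=1$.
Let $Z=\mathrm{i}[F,G]/\kappa$, so that $\|Z\|=1$ and $\|[O,Z]\|\le4\Delta(O)/\kappa$ for any $O$.
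The derivative of $\mathrm{e}^{\mathrm{i}tF}G\,\mathrm{e}^{-\mathrm{i}tF}$ is $\kappa\,\mathrm{e}^{\mathrm{i}tF}Z\,\mathrm{e}^{-\mathrm{i}tF}$.
Hence, the average of $\mathrm{e}^{\mathrm{i}tF}Z\,\mathrm{e}^{-\mathrm{i}tF}$ over $0\le t\le4/\kappa$ has norm at most $1/2$.
For some $t$ in this interval, $U=\mathrm{e}^{\mathrm{i}tF}$ therefore satisfies
\begin{equation}
\|[U,Z]\|\ge\frac12\,,\qquad\|[O,U]\|\le\frac4\kappa\,\Delta(O)\,.
\end{equation}

Let $\omega=\mathrm{e}^{2\pi\mathrm{i}/256}$, and let $\{f_j\}_{j\in\mathbb{Z}_{256}}$ be a fixed smooth partition of unity on the circle, with $f_j\ge0$ supported in the short arc from $\omega^{j-1}$ to $\omega^{j+1}$.
We write $f_j$ for $f_j(U)$, and set $Z_0=\sum_{l=-1}^1\sum_jf_jZf_{j+l}$.
We have
\begin{equation}
[U,Z_0]=\sum_{l=-1}^1\sum_j\left((U-\omega^j)f_jZf_{j+l}-f_jZf_{j+l}(U-\omega^j)\right)\,.
\end{equation}
The Cauchy--Schwarz inequality $\|\sum_ja_jZb_j\|^2\le\|\sum_ja_ja_j^\dag\|\,\|\sum_jb_j^\dag b_j\|$ gives $\|[U,Z_0]\|\le18\pi/256<1/4$.
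It follows that $\|Z-Z_0\|\ge1/8$.
Thus, there are $j$ and $k$ with $f_jf_k=0$ such that $N=f_jZf_k$ has norm at least $2^{-19}$.
We have $N^2=0$.
Expanding $f_j$ and $f_k$ in Fourier series gives $\|[O,N]\|\le C\Delta(O)/\kappa$, so that $\kappa N/C$ is controlled by $H$.
Therefore, $\kappa\le2^{19}C\,q(H)$.
\end{proof}
\end{lem}

We now apply Lemma~\ref{lem:nil} at every scale, and measure the observables one binary digit at a time.

\begin{thm}[Joint measurability and code strength]\label{thm:code}
For any family $H$ of $m$ observables, with $q=q(H)$,
\begin{equation}
\nu(H)\le C\,m\,q\ln\left(2+\frac{\|H\|}{q}\right)\,.
\end{equation}
\begin{proof}
If $q=0$, then $H$ is commuting by Lemma~\ref{lem:nil}, so we assume $q>0$.
We fix a smooth real function $h$ with compact support such that $|h|\le2$ and $h(t)=t$ for $|t|\le1$.
We call a function $s$-regular if it has the form $h(t/s'-x)$ or $g_\theta(t/s')$ with $s'\ge s$.
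If $f$ is $s$-regular, the real and imaginary parts of $s\,f(H_a)/C$ are controlled by $H$.
This follows from \eqref{eq:gtheta} for $g_\theta$, and from \eqref{eq:duhamel} and Fourier inversion for $h$.
Lemma~\ref{lem:nil} then gives
\begin{equation}
\|[f_1(H_a),f_2(H_b)]\|\le C\,q/s
\end{equation}
for any $s$-regular $f_1$ and $f_2$.
By \eqref{eq:parseval}, exchanging a factor $\Gamma(H_b/s')$ with $s'\ge s$ with another such factor, or with an $s$-regular function of some $H_a$, has an error at most $Cq/s$.

Let $s_k=2^{-k}\|H\|$.
For $k\ge1$, let $V_k=V_{H/s_k}$, with pointer $X^{(k)}$ on its own registers, and let $V_0=\I$ and $X^{(0)}=0$.
We fix $a\in[m]$, and define the remainders
\begin{equation}
R_k=s_k\,h\left(H_a/s_k-X_a^{(k)}\right)\,,\qquad\text{so that}\quad R_0=H_a\,,\quad\|R_k\|\le2s_k\,.
\end{equation}
For $k\ge1$, let $Y_a^{(k)}$ be the operator $s_kX_a^{(k)}-s_{k-1}X_a^{(k-1)}$ with the eigenvalues of modulus larger than $3s_k$ replaced by zero.

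The operator $Y_a^{(k)}+R_k-R_{k-1}$ has norm at most $9s_k$.
It vanishes on the joint spectral subspace where $|H_a-s_jX_a^{(j)}|\le s_j$ for both $j=k-1$ and $j=k$.
At most $3m$ exchanges bring the factors that measure $H_a$ to the left of the product $V_kV_{k-1}$, and the range of the reordered product lies in that subspace.
Moreover, $m$ exchanges move $R_{k-1}$ through $V_k$.
We get
\begin{equation}
\left\|\left(Y_a^{(k)}+R_k\right)V_kV_{k-1}-V_kR_{k-1}V_{k-1}\right\|\le C\,m\,q\,.
\end{equation}
By induction, the isometry $S=V_k\cdots V_1$ and the operator $Y_a=Y_a^{(1)}+\cdots+Y_a^{(k)}$ satisfy
\begin{equation}
\|(Y_a+R_k)S-SH_a\|\le C\,m\,k\,q\,.
\end{equation}
The operators $Y_1,\ldots,Y_m$ commute, since they are functions of the pointers.
Therefore, $\nu(H)\le Cmkq+2s_k$, and we choose $k=\lceil\log_2(2+\|H\|/q)\rceil$.
\end{proof}
\end{thm}

\section{From joint measurements to commuting observables}\label{sec:round}

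\begin{thm}[Rounding]\label{thm:round}
For any family $H$ of $m$ observables on $\mathcal{H}_n$,
\begin{equation}
D(H)\le C_m\left(\nu(H)+\sqrt n\,\|H\|_L\right)\,.
\end{equation}
\end{thm}

The proof has three parts.
We encode the family in a local projector, and deform it to a trivial one by depolarizing the qudits.
We then use this path to convert the family into a scalar family in the presence of a commuting catalyst.
Finally, we find the catalyst inside the family itself and remove it.

Throughout this section, \emph{bounded} means bounded by a constant that depends only on $m$, and the same holds for the constants in $O(\cdot)$.
We write $A\preceq B$ if there is an isometry with bounded defect from $A$ to $B$, and $A\approx B$ if there is a unitary with bounded defect.
These relations are compatible with direct sums, and we will compose them only a bounded number of times.

Let $X$ be a commuting family with joint spectrum in $\mathbb{Z}^m$ and spectral projectors $1_x$, and let $|x|=\max_a|x_a|$.
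The blocks of an operator $Z$ are $Z_{xy}=1_xZ1_y$.
We call $Z$ \emph{diagonal} if it commutes with $X$, and \emph{banded} if $Z_{xy}=0$ for $|x-y|>1$.
Splitting a banded operator according to the value of $x-y$ gives
\begin{equation}\label{eq:band}
\|Z\|\le3^m\max_{x,y}\|Z_{xy}\|\,,\qquad\Delta(Z)\le3^m\|Z\|\,.
\end{equation}

We fix a small universal constant $\epsilon>0$, determined in the proof of Lemma~\ref{lem:catalyst}, and set $\eta=3^{-m}\epsilon/2$.
We then choose $\delta>0$ small enough, depending only on $m$, and consider a family $A$ on $\mathcal{H}_n$ with
\begin{equation}\label{eq:hyp}
\nu(A)<\delta\,,\qquad\sqrt n\,\|A\|_L\le\delta\,.
\end{equation}

\subsection{A path of local projectors}
Let $V_A=\sum_x|x\rangle\otimes V_x$, let $\mathcal{K}$ be its output space, and let $X$ be its pointer.
We denote by $\mu(x)$ the number of singular values of $V_x$ larger than $\eta$.
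This number plays the role of the density of states of $A$ near $x$.

\begin{lem}\label{lem:path}
There exist a continuous path $(P_t)_{0\le t\le1}$ of banded self-adjoint operators on $\mathcal{K}$, contractions $S_0,S_1:\mathcal{H}_n\to\mathcal{K}$, and a family $\zeta$ of multiples of the identity on $\mathcal{H}_n$ such that:
\begin{enumerate}
\item[(a)] each $P_t$ is within $\epsilon$ of a projector;
\item[(b)] $\|S_j^\dag S_j-\I\|\le\epsilon$ and $\|S_jS_j^\dag-P_j\|\le\epsilon$ for $j=0,1$, the defect of $S_0$ from $A$ to $X$ is bounded, and the defect of $S_1$ from $\zeta$ to $X$ is bounded;
\item[(c)] $\|1_x(P_t-P_s)\|_2^2\le\mu(x)\,(t-s)^2$ for all $x$, $s$ and $t$;
\item[(d)] the commuting family $M$ that has each joint eigenvalue $x$ with multiplicity $\mu(x)$ satisfies $M\preceq A^{\oplus2^m}$.
\end{enumerate}
\begin{proof}
Let $\Pi=V_AV_A^\dag$.
Applying \eqref{eq:soft} to the one-qudit unitaries gives
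\begin{equation}\label{eq:PiL}
\sqrt n\,\|\Pi\|_L=O(\delta)\,.
\end{equation}
Let $S$ be an isometry with defect at most $\delta$ from $A$ to a commuting family $Y$.
We take the registers large enough for both $V_A$ and $V_Y$, and set
\begin{equation}
\tilde V=(\I\otimes S^\dag)V_Y\,,\qquad S_0=\tilde VS\,.
\end{equation}
Since $Y$ is commuting, $V_YV_Y^\dag$ is banded, and so is $\tilde V\tilde V^\dag$.
Proposition~\ref{prop:soft} gives $\Delta(S_0)\le1+\delta$, and \eqref{eq:soft} applied to $S^\dag$ gives $\|V_AS^\dag-\tilde V\|=O(\delta)$.
Therefore,
\begin{equation}\label{eq:close}
\|S_0-V_A\|=O(\delta)\,,\qquad\|\Pi-\tilde V\tilde V^\dag\|=O(\delta)\,.
\end{equation}

We define $P_0$ by replacing each singular value $s$ of each block $\Pi_{xy}=V_xV_y^\dag$ with $\max(s-\eta,0)$.
This operator is self-adjoint.
It is banded, since the blocks of $\Pi$ with $|x-y|>1$ have norm $O(\delta)<\eta$.
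From \eqref{eq:close}, and from \eqref{eq:band} applied to $P_0-\tilde V\tilde V^\dag$, we get $\|P_0-\Pi\|\le\epsilon/2+O(\delta)$.
This proves (b) for $j=0$.
We set $P_t=\Psi_t(P_0)$, where
\begin{equation}
\Psi_t=\prod_{i=1}^n\left(\cos\frac{\pi t}2\;\mathrm{id}+\left(1-\cos\frac{\pi t}2\right)\mathcal{E}_i\right)\,.
\end{equation}
The map $\Psi_t$ acts on each block separately, so $P_t$ is banded.

\emph{Proof of (a).}
By Proposition~\ref{prop:poincare} and \eqref{eq:PiL}, $\|\Psi_t(\Pi)-\Psi_t(\Pi)^2\|=O(\delta^2)$.
Hence, $\Psi_t(\Pi)$ is within $O(\delta^2)$ of its spectral projector $\Pi_t$ for the eigenvalues larger than $1/2$, and $\|P_t-\Pi_t\|\le\epsilon$.

\emph{Proof of (b) for $j=1$.}
The projector $\Pi_t$ is continuous in $t$, so its rank is always $d^n$.
Since $\Pi_1$ acts as the identity on $\mathcal{H}_n$, it is a rank-one projector on the registers.
Thus, $P_1=p\otimes\I$, where $p$ has one eigenvalue $\lambda$ within $\epsilon$ of $1$, with unit eigenvector $w$, and all the others in $[-\epsilon,\epsilon]$.
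We set $S_1=w\otimes\I$ and $\zeta_a=\langle w|X_a|w\rangle$.
The vector $(X_a-\zeta_a)w$ is orthogonal to $w$, and $(\lambda-p)(X_a-\zeta_a)w=[X_a,p]w$.
Its norm is then at most $\Delta(p)/(1-2\epsilon)$, which is bounded by \eqref{eq:band}.

\emph{Proof of (c).}
Let $Z=(P_0)_{xy}$.
The block $\Pi_{xy}$ has at most $\mu(x)$ singular values larger than $\eta$.
From Lemma~\ref{lem:threshold} of Appendix~\ref{app:lemmas} and convexity, $\|Z-\mathcal{E}_i(Z)\|_2^2\le4\mu(x)\,\ell(\Pi)^2$.
The maps $\mathcal{E}_i$ are commuting orthogonal projectors for the Hilbert--Schmidt product, and $\Psi_t$ equals $\cos^k(\pi t/2)$ on the eigenspace of $\sum_i(\mathrm{id}-\mathcal{E}_i)$ with eigenvalue $k$.
Since $k^2\cos^{2k-2}\theta\,\sin^2\theta\le k$ for $k\ge1$, we get
\begin{equation}
\left\|\frac{\mathrm d}{\mathrm dt}\Psi_t(Z)\right\|_2^2\le\frac{\pi^2}4\sum_{i=1}^n\|Z-\mathcal{E}_i(Z)\|_2^2\le\pi^2\,n\,\ell(\Pi)^2\,\mu(x)=O(\delta^2)\,\mu(x)\,.
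\end{equation}
We integrate in $t$ and sum over the at most $3^m$ values of $y$.

\emph{Proof of (d).}
Let $\mathcal{S}_x\subseteq1_x\mathcal{K}$ be the spectral subspace of $\Pi_{xx}=V_xV_x^\dag$ for the eigenvalues larger than $\eta^2$, which has dimension $\mu(x)$.
Let $\mathcal{S}$ be the sum of the $\mathcal{S}_x$ over one coset of $2\mathbb{Z}^m$.
The compression of $\tilde V\tilde V^\dag$ to $\mathcal{S}$ is diagonal, and by \eqref{eq:close} it is at least $\eta^2-O(\delta)$.
Since $\|S_0S_0^\dag-\tilde V\tilde V^\dag\|=O(\delta)$, the restriction of $S_0^\dag$ to $\mathcal{S}$ is bounded below by $\eta/2$.
Lemma~\ref{lem:polar} of Appendix~\ref{app:lemmas} gives $X|_{\mathcal S}\preceq A$, and we sum over the $2^m$ cosets.
\end{proof}
\end{lem}

\subsection{A small catalyst}
We have no bound independent of $n$ on the length of the path $P_t$ in operator norm.
Following the path in small steps would therefore accumulate too large a defect.
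We will instead perform all the steps in parallel on auxiliary copies of $\mathcal{K}$, and use (c) to confine the operation to a small subspace.

We extend $X$ to any direct sum of copies of $\mathcal{K}$.
An $X$-invariant subspace $\mathcal{G}$ is \emph{thin} if, for some bounded $K_0$ and all $x$,
\begin{equation}
\dim1_x\mathcal{G}\le K_0\sum_{|y-x|\le K_0}\mu(y)\,.
\end{equation}
The sum of a bounded number of thin subspaces is thin.
If $\mathcal{G}$ is thin and $B$ is banded, the smallest $X$-invariant subspace that contains $B\mathcal{G}$ is thin, since its component at $x$ is $\sum_{|y-x|\le1}B_{xy}\mathcal{G}$.

\begin{lem}\label{lem:thin}
Let $B$ be banded and self-adjoint with $\|B\|\le2$.
Let $U$ be a diagonal unitary with $U^6=\I$ and $\|1_x[U,B]\|_2^2\le4\mu(x)$ for all $x$.
Then, there is a diagonal unitary $U'$, equal to the identity on the orthogonal complement of a thin subspace, such that
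\begin{equation}
\left\|U'B{U'}^\dag-UBU^\dag\right\|\le\epsilon\,.
\end{equation}
\begin{proof}
We write $U=\mathrm{e}^{\mathrm{i}\Theta}$, where $\Theta$ is self-adjoint, $\|\Theta\|\le\pi$, and $\Theta$ is a fixed polynomial of degree at most $5$ in $U$.
The operator $[\Theta,B]$ is banded, and $\|1_x[\Theta,B]\|_2^2\le C\mu(x)$ because $U$ commutes with $1_x$.
Let $\mathcal{G}_0$ be the span of the left singular vectors with singular value larger than $\eta$ of all the operators $1_x[\Theta,B]$.
It is thin, since $\dim1_x\mathcal{G}_0\le C\mu(x)/\eta^2$.
Let $\mathcal{G}_{j+1}$ be the smallest $X$-invariant subspace containing $\mathcal{G}_j+B\mathcal{G}_j$, let $E_j$ be the projector onto $\mathcal{G}_j$, and let
\begin{equation}
E=\frac1r\sum_{j=0}^{r-1}E_j\,,\qquad r=\lceil16\pi/\epsilon\rceil\,.
\end{equation}
Since $\I-E=(\I-E)(\I-E_0)$, the bound \eqref{eq:band} gives $\|(\I-E)[\Theta,B]\|\le3^m\eta=\epsilon/2$.
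The operator $B$ is block tridiagonal with respect to the subspaces $\mathcal{G}_0$, $\mathcal{G}_1\ominus\mathcal{G}_0,\ldots,\mathcal{G}_{r-1}\ominus\mathcal{G}_{r-2}$, $\mathcal{G}_{r-1}^\perp$.
On these, $E$ takes the values $1,1-1/r,\ldots,0$, hence $\|[E,B]\|\le4/r$.
Therefore, $\Theta'=(\I-E)\Theta(\I-E)$ satisfies
\begin{equation}
\|[\Theta',B]\|\le\frac{8\pi}r+\frac\epsilon2\le\epsilon\,,
\end{equation}
and $U'=U\mathrm{e}^{-\mathrm{i}\Theta'}$ satisfies the required inequality by \eqref{eq:duhamel}.
The subspace $\sum_{j=0}^5U^j\mathcal{G}_{r-1}$ is thin.
Its orthogonal complement is invariant under $\Theta$ and annihilated by $E$, so on it $\Theta'=\Theta$ and $U'=\I$.
\end{proof}
\end{lem}

\begin{lem}[Catalyst]\label{lem:catalyst}
There exist an integer $K\ge1$ depending only on $m$ and a commuting family $T$ such that
\begin{equation}\label{eq:cat}
A\oplus T\approx\zeta\oplus T\,,\qquad T\preceq A^{\oplus K}\,.
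\end{equation}
\begin{proof}
We choose $J\ge1$ such that $\|P_s-P_t\|\le\epsilon$ for $|s-t|\le2^{-J}$.
No constant will depend on $J$.
An \emph{arrow} is an ordered pair $(s,t)$ formed by the two endpoints of a dyadic subinterval of $[0,1]$ with length at least $2^{-J}$.
Each interval gives two arrows, so
\begin{equation}\label{eq:dyadic}
\sum_{(s,t)}(t-s)^2=2\sum_{j=0}^J2^{-j}\le4\,.
\end{equation}
We define two permutations of the arrows.
The first is the reversal $\alpha(s,t)=(t,s)$.
The second, $\beta$, is the product of the cycles
\begin{equation}
(l,u)\mapsto(u,r)\mapsto(r,l)\mapsto(l,u)\,,\qquad u=\frac{l+r}2\,,
\end{equation}
over the dyadic intervals $[l,r]$ of length larger than $2^{-J}$.
These cycles are disjoint.
The fixed points of $\beta$ are $(0,1)$ and the decreasing arrows of length $2^{-J}$.
Whenever $\alpha$ or $\beta$ moves an arrow, the new arrow starts where the old one ends.

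We take one copy of $\mathcal{K}$ for each arrow, and write their direct sum as $\mathcal{K}\oplus\mathcal{L}$, where the first summand belongs to $(0,1)$.
Let $U_\alpha$ and $U_\beta$ be the diagonal unitaries that permute the copies, and define $B$ and $R$ by
\begin{equation}
B=\bigoplus_{(s,t)}P_t\,,\qquad P_0\oplus R=\bigoplus_{(s,t)}P_s\,.
\end{equation}
Conjugation by $U_\alpha$ or $U_\beta$ replaces the summand $P_t$ of $B$ with $P_s$ at each arrow that is moved.
By the choice of $J$,
\begin{equation}
U_\alpha BU_\alpha^\dag=P_0\oplus R\,,\qquad\left\|U_\beta BU_\beta^\dag-P_1\oplus R\right\|\le\epsilon\,.
\end{equation}
By Lemma~\ref{lem:path}(c) and \eqref{eq:dyadic}, both unitaries satisfy the hypotheses of Lemma~\ref{lem:thin}.
We obtain a diagonal unitary $U=U_\beta'{U_\alpha'}^\dag$ such that the range of $U-\I$ lies in a thin subspace $\mathcal{G}$ and
\begin{equation}\label{eq:conj}
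\left\|U(P_0\oplus R)U^\dag-P_1\oplus R\right\|\le3\epsilon\,.
\end{equation}

Let $G=U(S_0\oplus R)$, and consider the following operator on $\mathcal{H}_n\oplus\mathcal{L}$:
\begin{equation}
F=(S_1^\dag\oplus\I)\,G+0\oplus(\I-R)\,.
\end{equation}
Its defect from $A\oplus X$ to $\zeta\oplus X$ is bounded, by Lemma~\ref{lem:path}(b) and \eqref{eq:band}.
Let $\simeq$ denote equality up to a universal multiple of $\epsilon$ in operator norm.
From Lemma~\ref{lem:path}(a,b) and \eqref{eq:conj},
\begin{equation}
R^2\simeq R\,,\qquad G^\dag G\simeq\I\oplus R\,,\qquad(P_1\oplus R)\,G\simeq G\,,\qquad\left(0\oplus(\I-R)\right)G\simeq0\,.
\end{equation}
It follows that
\begin{equation}
F^\dag F\simeq G^\dag(P_1\oplus\I)\,G+0\oplus(\I-R)\simeq G^\dag G+0\oplus(\I-R)\simeq\I\,.
\end{equation}
We fix $\epsilon\le1/4$ small enough that $\|F^\dag F-\I\|\le1/2$.

Let $\mathcal{T}$ be the image of $\mathcal{G}$ under the projector onto $\mathcal{L}$.
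This subspace is thin, and we set $T=X|_{\mathcal T}$.
Since
\begin{equation}
F=\left(S_1^\dag S_0\oplus\I\right)+(S_1^\dag\oplus\I)(U-\I)(S_0\oplus R)\,,
\end{equation}
the operator $F$ maps $\mathcal{H}_n\oplus\mathcal{T}$ into itself.
By Lemma~\ref{lem:polar}, the polar part of this restriction is a unitary with bounded defect from $A\oplus T$ to $\zeta\oplus T$.

Finally, thinness implies that $T$ is unitarily equivalent to a direct summand of the sum of a bounded number of translates $M+y$ with $|y|$ bounded.
Each translate satisfies $M+y\approx M$, and Lemma~\ref{lem:path}(d) gives $T\preceq A^{\oplus K}$.
\end{proof}
\end{lem}

\subsection{Removal of the catalyst}

\begin{lem}\label{lem:cancel}
We have $D(A^{\oplus j})\le C_m$ for every $j\ge2K$.
\begin{proof}
Every $j\ge2K$ is a sum of integers between $2K$ and $4K$, so we can assume $j\le4K$.
Using the catalyst repeatedly gives
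\begin{equation}\label{eq:repeat}
A^{\oplus k}\oplus T\approx\zeta^{\oplus k}\oplus T\,,\qquad k\le4K\,.
\end{equation}
From \eqref{eq:cat} and \eqref{eq:repeat} we have $T\oplus T\preceq\zeta^{\oplus K}\oplus T$, and both these families are commuting.
By Lemma~\ref{lem:split} of Appendix~\ref{app:lemmas}, there exist a family $A'$ and a commuting family $T'$ such that
\begin{equation}\label{eq:split}
A^{\oplus K}\approx T\oplus A'\,,\qquad\zeta^{\oplus K}\oplus T\approx T\oplus T\oplus T'\,.
\end{equation}
Combining \eqref{eq:repeat} and \eqref{eq:split},
\begin{align}
A^{\oplus j}&\approx A^{\oplus(j-K)}\oplus T\oplus A'\approx\zeta^{\oplus(j-K)}\oplus T\oplus A'\approx\zeta^{\oplus(j-2K)}\oplus T'\oplus T\oplus T\oplus A'\nonumber\\
&\approx\zeta^{\oplus(j-2K)}\oplus T'\oplus T\oplus A^{\oplus K}\approx\zeta^{\oplus(j-K)}\oplus T'\oplus T\,.
\end{align}
The last family is commuting, and a unitary conjugate of it lies at bounded distance from $A^{\oplus j}$.
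\end{proof}
\end{lem}

The copies required by Lemma~\ref{lem:cancel} are obtained by discarding a few qudits.

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Let $k=\lceil\log_2(2K)\rceil$.
If $n\le k$ or $\|H\|_L=0$, then \eqref{eq:ell} gives $D(H)\le n\|H\|_L\le\sqrt{kn}\,\|H\|_L$.
Otherwise, we rescale $H$ so that $\nu(H)+\sqrt n\,\|H\|_L=\delta/(2k)$.
We write $\mathcal{E}_{[k]}(H)=\I\otimes A$, where $A$ acts on the last $n-k$ qudits.
Then, $\|H-\I\otimes A\|\le k\|H\|_L$ and $\|A\|_L\le\|H\|_L$, and \eqref{eq:mono} gives $\nu(A)\le\nu(H)+k\|H\|_L<\delta$.
Hence, $A$ satisfies \eqref{eq:hyp}.
Since $\I\otimes A$ is the direct sum of $d^k\ge2K$ copies of $A$, Lemma~\ref{lem:cancel} gives $D(H)\le C_m+\delta$.
This is the required bound in our normalization.
\end{proof}

\begin{cor}[Lin's theorem for Lipschitz observables]\label{cor:lin}
For any family $H$ of $m$ observables on $\mathcal{H}_n$,
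\begin{equation}
D(H)\le C_m\left(\max_{a,b}\|[H_a,H_b]\|^{1/2}+\sqrt n\,\|H\|_L\right)\,.
\end{equation}
In particular, let $H_a=\sum_{\mathcal I\subseteq[n]}H_{a,\mathcal I}$, where $H_{a,\mathcal I}$ acts on the qudits in $\mathcal I$ and $\sum_{\mathcal I\ni i}\|H_{a,\mathcal I}\|\le1$ for all $a$ and $i$.
Then, $D(H)\le C_m\sqrt n$.
\begin{proof}
The first claim follows from Theorem~\ref{thm:round} and Proposition~\ref{prop:soft}.
In the second case, $\|H\|_L\le2$, and \eqref{eq:kloc} gives $\|[H_a,H_b]\|\le4\sum_{\mathcal I}|\mathcal I|\,\|H_{b,\mathcal I}\|\le4n$.
\end{proof}
\end{cor}

\section{Quantum capacity}\label{sec:cap}
Let $\Phi$ be a quantum channel between two qudits, possibly of different dimensions, and let $\Phi^\dag$ be its adjoint.
Observing $G$ after each of $n$ qudits has gone through $\Phi$ corresponds in the Heisenberg picture to the family $\Phi^{\dag\otimes n}(G)$.
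For a fixed $m\ge2$, the largest incompatibility that survives the noise is
\begin{equation}
D_n(\Phi)=\sup\left\{D\left(\Phi^{\dag\otimes n}(G)\right):G=(G_1,\ldots,G_m)\,,\ \|G\|_L\le1\right\}\,.
\end{equation}

We use three standard facts, where $Q(\Phi)$ is the quantum capacity.
First, if $Q(\Phi)>0$, then by definition finitely many uses of $\Phi$ can simulate a noiseless qubit with arbitrarily small error in the diamond norm.
Second, let $\rho_{RE}$ be the joint state of a reference $R$ and of the environment $E$ of $\Phi^{\otimes n}$, when $R$ and the input start in a pure state.
The conditional entropy $S(R|E)_\rho$ is the coherent information, and $nQ(\Phi)\ge S(R|E)_\rho$ \cite{lloyd,devetak}.
Third, if $\|\rho-\rho'\|_1\le\tau\le1/2$, the conditional entropies of $\rho$ and $\rho'$ differ by at most $4\tau\ln\dim R+2h_2(\tau)$, where $h_2$ is the binary entropy \cite{af}.

\begin{thm}[Macroscopic characterization of zero quantum capacity]\label{thm:cap}
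For any quantum channel $\Phi$ and any $m\ge2$:
\begin{enumerate}
\item If $Q(\Phi)=0$, then $D_n(\Phi)\le C_m\sqrt n\,\ln(n+1)$ for every $n$.
\item If $Q(\Phi)>0$, then $D_n(\Phi)=\Theta(n)$ for $n\to\infty$.
\end{enumerate}
Moreover, $D_n(\Phi)=0$ if the operators in the range of $\Phi^\dag$ commute, and $D_n(\Phi)=\Omega(\sqrt n)$ otherwise.
\begin{proof}
\emph{Zero capacity.}
Let $H=\Phi^{\dag\otimes n}(G)$ with $\|G\|_L\le1$.
By Proposition~\ref{prop:poincare}, $\|H\|_L\le1$, and a Stinespring isometry $V$ of $\Phi^{\otimes n}$ has defect at most $\sqrt n/2$ from $H$ to $G\otimes\I$.
For any contraction $Z$ on the environment, the operator $O=V^\dag(\I\otimes Z)V$ then satisfies $\|[O,H_a]\|\le\sqrt n$.

Assume $q=q(H)>0$, and let $W$ be as in Proposition~\ref{prop:qubit}.
Let $\mathcal{N}$ be the channel from the qubit to the environment induced by $VW$.
By \eqref{eq:KL}, $\|\mathcal{N}(\sigma_b)\|_1\le3\sqrt n/q$ for $b\in[3]$.
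If the qubit is maximally entangled with $R$, we get
\begin{equation}
\left\|\rho_{RE}-\frac\I2\otimes\rho_E\right\|_1=\left\|\frac14\sum_{b=1}^3\sigma_b^T\otimes\mathcal{N}(\sigma_b)\right\|_1\le\frac{9\sqrt n}{2q}\,.
\end{equation}
The product state has conditional entropy $\ln2$.
If the right-hand side were at most $1/100$, we would have $S(R|E)_\rho>0$ and $Q(\Phi)>0$.
Therefore,
\begin{equation}\label{eq:q450}
q(H)\le450\sqrt n\,.
\end{equation}
The first claim follows from Theorem~\ref{thm:main}, since $q\ln(2+n/q)$ is increasing in $q$.

\emph{Positive capacity.}
The bound $D_n(\Phi)\le n$ follows from Proposition~\ref{prop:poincare} and \eqref{eq:ell}.
There is $\gamma>0$ such that, for all large $r$, some code on $r$ qubits corrects at least $\gamma r$ errors \cite{cs}.
Let $L$ be the associated pair from Proposition~\ref{prop:example}, completed with zeros to a family, so that $\|L\|_L\le4$ and $\nu(L)\ge\gamma r/3$.
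We choose $k$, an encoder $\mathcal{C}$ and a decoder $\mathcal{D}$ such that the qubit channel $\mathcal{M}=\mathcal{D}\circ\Phi^{\otimes k}\circ\mathcal{C}$ satisfies $\|\mathcal{M}-\mathrm{id}\|_\diamond\le\gamma/12$.
Let
\begin{equation}
G=\mathcal{D}^{\dag\otimes r}(L)\,,\qquad H=\Phi^{\dag\otimes kr}(G)\,,\qquad L'=\mathcal{C}^{\dag\otimes r}(H)=\mathcal{M}^{\dag\otimes r}(L)\,.
\end{equation}
If each block of $k$ qudits is regarded as one qudit, $G$ and $H$ have Lipschitz constant at most $4$.
Hence, $\|G\|_L\le4$ also for the original qudits, and Proposition~\ref{prop:poincare} and \eqref{eq:mono} give $\nu(L')\le\nu(H)+2\sqrt r$.
The map $\mathcal{M}^\dag-\mathrm{id}$ annihilates the identity, so applying $\mathcal{M}^\dag$ to one qubit at a time gives $\|L'-L\|\le r\,(\gamma/12)\,\|L\|_L/2\le\gamma r/6$.
Therefore,
\begin{equation}
\nu(H)\ge\frac{\gamma\,r}6-2\sqrt r\,.
\end{equation}
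We take $r=\lfloor n/k\rfloor$ and extend $G/4$ by the identity on the remaining qudits.
The second claim follows from $D\ge\nu$.

\emph{The range of $\Phi^\dag$.}
If the operators in the range of $\Phi^\dag$ commute, the same holds for $\Phi^{\dag\otimes n}$.
Otherwise, there are one-qudit observables $F_1$ and $F_2$ with norm at most $1/2$ and a unit vector $\psi$ such that $\langle\psi|[\Phi^\dag(F_1),\Phi^\dag(F_2)]|\psi\rangle\ne0$.
Let $G_a$ be the sum of $F_a$ over the $n$ qudits for $a=1,2$, and zero for $a>2$.
Then $\|G\|_L\le1$.
In the state $\psi^{\otimes n}$, the first two components of $H=\Phi^{\dag\otimes n}(G)$ have standard deviations at most $\sqrt n/2$, and the expectation value of their commutator is a nonzero constant times $n$.
Lemma~\ref{lem:ozawa} gives $\nu(H)=\Omega(\sqrt n)$.
\end{proof}
\end{thm}

\begin{rem}
The criterion can also be stated with commutators.
If $Q(\Phi)=0$, Lemma~\ref{lem:nil} and \eqref{eq:q450} give $\|[\Phi^{\dag\otimes n}(G_1),\Phi^{\dag\otimes n}(G_2)]\|\le Cn^{3/2}$ whenever $\|G\|_L\le1$.
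If $Q(\Phi)>0$, the pair constructed above has commutator $\Omega(n^2)$ by Proposition~\ref{prop:soft}.
\end{rem}

\section{Future perspectives}\label{sec:future}
We have shown that von Neumann's postulate holds for a family of Lipschitz observables exactly when its code strength is $o(n)$, and that independent noise enforces the postulate exactly when its quantum capacity vanishes.
The following questions remain open.

\begin{itemize}
\item {\bf Sharper bounds}

We do not know whether the logarithm in Theorems~\ref{thm:main}, \ref{thm:code} and \ref{thm:cap} is necessary.
It comes from adding the errors of the different scales in Section~\ref{sec:code}.
We have also made no attempt to optimize the dependence of $C_m$ on $m$.

\item {\bf Lipschitz approximants}

Our construction controls only the operator norm of the perturbation.
It would be useful to know whether the commuting observables can be chosen with bounded Lipschitz constant, and when they can be measured efficiently.

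\item {\bf Larger quantum memories}

The code strength detects one protected qubit.
A natural extension of Theorem~\ref{thm:main} would state that a Lipschitz family either protects a system with $k+1$ levels or is close to a direct sum of blocks of dimension at most $k$.
A version with $k$ exponential in $n$ could relate macroscopic observables to the value of the quantum capacity.
\end{itemize}

\appendices
\section{Lemmas}\label{app:lemmas}

\begin{lem}[Ozawa's inequality \cite{ozawa}]\label{lem:ozawa}
Let $v_1$ and $v_2$ be the standard deviations of $A_1$ and $A_2$ in the unit vector $\psi$.
Then,
\begin{equation}
\tfrac12\left|\langle\psi|[A_1,A_2]|\psi\rangle\right|\le\nu(A)^2+(v_1+v_2)\,\nu(A)\,.
\end{equation}
\begin{proof}
We can assume that $A_1$ and $A_2$ have zero mean in $\psi$.
Let $S$ be an isometry from $A$ to a commuting family $Y$.
The inner product of $Y_1S\psi$ and $Y_2S\psi$ is real, and differs from $\langle\psi|A_1A_2|\psi\rangle$ by at most $\Delta(S)^2+(v_1+v_2)\Delta(S)$.
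We take the imaginary part and the infimum over $S$.
\end{proof}
\end{lem}

\begin{lem}\label{lem:threshold}
Let $Z$ be a square matrix with at most $\mu$ singular values larger than $\eta$, and let $Z'$ be obtained by replacing each singular value $s$ with $\max(s-\eta,0)$.
Then, $\|[u,Z']\|_2^2\le4\mu\,\|[u,Z]\|^2$ for any unitary $u$.
\begin{proof}
Let $f(t)=\mathrm{sgn}(t)\max(|t|-\eta,0)$, let $\hat u=u\oplus u$, and let
\begin{equation}
\hat Z=\begin{pmatrix}0&Z\\Z^\dag&0\end{pmatrix}\,,\qquad\text{so that}\qquad f(\hat Z)=\begin{pmatrix}0&Z'\\{Z'}^\dag&0\end{pmatrix}\,.
\end{equation}
Since $f$ is $1$-Lipschitz, in an eigenbasis of $\hat Z$ each entry of $[\hat u,f(\hat Z)]$ is bounded in modulus by the corresponding entry of $[\hat u,\hat Z]$.
Moreover, the nonzero entries lie in the union of $2\mu$ rows and $2\mu$ columns.
Each row and each column of $[\hat u,\hat Z]$ has Euclidean norm at most $\|[\hat u,\hat Z]\|=\|[u,Z]\|$.
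\end{proof}
\end{lem}

\begin{lem}\label{lem:polar}
Let $Z$ map the space of $A$ to the space of $B$, with $\lambda^2\I\le Z^\dag Z\le4\,\I$ and $\lambda>0$.
Then, the isometry $Z(Z^\dag Z)^{-1/2}$ has defect at most $8\Delta(Z)/\lambda^3$.
\begin{proof}
Let $P=Z^\dag Z$, so that $\Delta(P)\le4\Delta(Z)$.
From $P^{-1/2}=\frac1\pi\int_0^\infty(P+t)^{-1}\,t^{-1/2}\,\mathrm dt$ we get
\begin{equation}
\Delta\left(P^{-1/2}\right)\le\frac{\Delta(P)}\pi\int_0^\infty\frac{\mathrm dt}{(\lambda^2+t)^2\sqrt t}=\frac{\Delta(P)}{2\lambda^3}\,.
\end{equation}
The defect of the isometry is then at most $(1/\lambda+4/\lambda^3)\,\Delta(Z)$, and $\lambda\le2$.
\end{proof}
\end{lem}

The second part of the following lemma is a standard spectral variation argument in the spirit of Ref.~\cite{bdm}.

\begin{lem}\label{lem:split}
If $A\preceq B$, there is a family $B'$ such that $B\approx A\oplus B'$.
If $A$ and $B$ are commuting families, $B'$ can be chosen commuting.
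\begin{proof}
Let $S$ be an isometry with bounded defect from $A$ to $B$.
Let $\iota$ be the inclusion of the orthogonal complement of its range, and let $B'=\iota^\dag B\,\iota$.
Then $\Delta(\iota)=\max_a\|S^\dag B_a\iota\|\le\Delta(S)$, so the unitary $(S,\iota)$ has defect at most $2\Delta(S)$.

Let now $A$ and $B$ be commuting.
We fix a Schwartz probability density $f$ on $\mathbb{R}^m$ whose Fourier transform is supported in $[-1,1]^m$, and set
\begin{equation}
S'=\int f(k)\,\mathrm{e}^{\mathrm{i}k\cdot B/r}\,S\,\mathrm{e}^{-\mathrm{i}k\cdot A/r}\,\mathrm dk\,.
\end{equation}
By \eqref{eq:duhamel}, $\|S'-S\|\le C_m\Delta(S)/r$, so $S'$ is injective for some bounded $r$.
In joint eigenbases of $A$ and $B$, its entries vanish between joint eigenvalues at distance larger than $r$.
Some maximal minor of $S'$ is nonzero.
A nonzero term in the expansion of this minor maps the basis of $A$ injectively to the basis of $B$, and moves each joint eigenvalue by at most $r$.
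We take as $B'$ the restriction of $B$ to the span of the remaining basis vectors.
\end{proof}
\end{lem}

\end{document}
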